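# Lifted Marginal MAP Inference with Distinct Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharma et al. (2018) showed that marginal MAP (MMAP) in a Markov logic network has an extreme solution with respect to any single occurrence variable: all constants can be treated alike. We ask whether this survives the common requirement that different variables denote different objects. For MAP it does. For MMAP we give an exact criterion. Order the variables by the sets of latent predicates that contain them. (1) If no three variables are pairwise incomparable, an extreme solution always exists. (2) For every other pattern of latent arguments, one fixed network has no extreme solution at any domain size exceeding the number of constrained variables. (3) With latent predicates of arity at most one and three distinct variables, the MMAP solutions can be forced to be models of any given three-variable first-order sentence. Consequently, MMAP for a fixed single occurrence network cannot be solved in time polynomial in the domain size unless E = NE.

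## 1 INTRODUCTION

Relational models such as Markov logic networks (MLNs) (Domingos and Lowd 2009) describe a large graphical model by a few weighted formulas. Lifted inference (Poole 2003; de Salvo Braz et al. 2005) uses the resulting symmetry to avoid working with the ground network.

For optimization queries, the single occurrence rule is a particularly strong form of lifting. If no formula contains two variables of the same class, some MAP solution is *extreme*, meaning that it does not distinguish between the constants of that class (Sarkhel et al. 2014; Mittal et al. 2014). Sharma et al. (2018) extended this to marginal MAP, where latent predicates are summed out before the others are maximized. Their convexity argument needs each variable to range over its domain independently of the others.

Many models do not work this way. A rule about a person, a friend and a parent is usually meant for three different people. Inequality constraints are part of Poole's formalism, and some treatments of Markov logic use only injective groundings (Kuželka et al. 2018). Mittal et al. (2015) studied the single occurrence rule with constraints for MAP, and Sharma et al. name constraints as a direction for MMAP. We know of no result on the basic question: *does MMAP still have an extreme solution when the variables must be distinct?* These constraints remove only an $O(1/n)$ fraction of the groundings on $n$ constants, so one might expect them to change little.

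Our first contribution is an exact answer in terms of a parameter that we call *width*. Extreme solutions always exist at width at most two (Theorem 1). Every pattern of larger width has a counterexample whose formulas and weights do not depend on the domain size (Theorem 2).

Our second contribution shows how much is lost at width three. Unary latent predicates can impose counting constraints on the maximized predicates. These let single occurrence networks express every three-variable first-order sentence (Theorem 3). The MMAP solution of a fixed network can thus be a linear order or the run of a Turing machine.

Finally, we extend the domain reduction rule of Sharma et al. to distinct variables. For unary latent predicates, we show that MMAP passes from polynomial to intractable between two and three variables.

The closest mathematical work concerns weakly norming graphs (Hatami 2010). The case of two distinct variables with unary latent predicates corresponds to Lovász's (2012) theorem that $K_{n,n}$ minus a perfect matching is weakly norming. Our proof of Theorem 1 is the folding argument of Conlon and Lee (2017) for the symmetric group; what we add there is the condition under which it applies. The second-order comparison in Theorem 2 is in the spirit of Král' et al. (2019) and Lee and Schülke (2021), who used such tests to show that certain graphs are not weakly norming.

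## 2 BACKGROUND

**Markov Logic:** An MLN is a finite set of quantifier-free formulas $f$, without constants or function symbols, with real weights $w_f$. The weight of a world is $\exp(\sum_f w_fN_f)$, where $N_f$ counts the true groundings of $f$. A *hard* formula gives weight zero to every world that violates it.

**Marginal MAP (MMAP):** The predicates are divided into MAX and SUM predicates. For an assignment $q$ to the MAX atoms, $W(q)$ is the total weight of the worlds extending $q$. An MMAP solution is a maximizer of $W$.

**Single Occurrence:** Formulas are standardized apart. Variables that occupy the same argument position of a predicate belong to the same *class*, and this relation is closed transitively. A class is *single occurrence* if no formula contains two of its variables. We then use one name for the class and its variables.

**Definition 1.** (Block) A *block* is a set $V$ of $d$ single occurrence classes with a common domain of $n\ge d$ constants. A formula is grounded only by substitutions that give distinct constants to its variables from $V$, and no other constraint involves these variables. The *scope* of a predicate is the set of classes of $V$ among its arguments.

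Atoms that repeat a constant within their scope occur in no ground formula and are discarded. An unconstrained single occurrence class is a block with $d=1$. We write $(n)_j=n(n-1)\cdots(n-j+1)$.

**Preliminaries:** In constructions we use *generalized MLNs*, which may have hard formulas and weights that are real polynomials in $n$. Such an MLN *excludes* a family of bad assignments if, for some constant $c$ and all domain sizes $n\ge2$ under consideration, every bad $q$ satisfies
$$W(q)\le \max W-e^{-n^c}.$$

**Lemma 1.\*** *If a generalized MLN excludes the bad assignments, then some MLN with fixed finite weights has no bad MMAP solution. It has the same block and the same SUM predicates. Its additional classes are unconstrained, single occurrence and of size $n$, and they occur only in new MAX predicates.*

Lemmas marked with (\*) are proved in the supplementary material.

## 3 SINGLE OCCURRENCE WITH DISTINCT VARIABLES

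### 3.1 Motivation

Consider the following network $M_0$ on the block $\{X,Y,Z\}$. The predicate $Q$ is MAX, and $A,B,C$ are SUM.
$$\begin{aligned}
\text{hard}&:\ A(X)\wedge Q(X)\Rightarrow\neg C(Z)\\
\text{hard}&:\ A(X)\wedge \neg Q(X)\Rightarrow\neg B(Y)\\
\ln\theta&:\ B(Y)\wedge C(Z)
\end{aligned}$$
Let $N$ be the number of true atoms of $Q$. In a world, let $I$ be the set of constants satisfying $A\wedge Q$, and $J$ the set satisfying $A\wedge\neg Q$. Then $C(c)$ can be true only if $I\subseteq\{c\}$, and $B(b)$ only if $J\subseteq\{b\}$. We sum over $B$ and $C$ for each choice of $A$.

- The empty $A$ contributes an amount independent of $q$.
- Each of the $n$ singletons contributes $2^n+2(1+\theta)^{n-1}$.
- Each of the $N(n-N)$ choices with $|I|=|J|=1$ contributes $3+\theta$.
- Every other choice forces $B$ or $C$ to be empty and contributes at most $2^n$.

Hence, for a number $\kappa$ independent of $q$,
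$$W_{M_0}(q)=\kappa+\theta N(n-N)+r(q),\qquad 0\le r(q)\le4^n. \tag{1}$$
If $\theta>4^n$, every MMAP solution has $N\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$. We get such a $\theta$ for all $n\ge3$ by conjoining $Q(X)\vee\neg Q(X)$ to the last formula and giving it weight 5, so that $\theta=e^{5(n-2)}$. Without distinctness, the same network has a solution with $N\in\{0,n\}$ by the theorem of Sharma et al.

The following parameter identifies what goes wrong.

**Definition 2.** (Width) For $u,v\in V$, write $u\succeq v$ if every SUM scope containing $v$ also contains $u$. The *width* of $V$ is the largest number of classes that are pairwise incomparable under $\succeq$.

The network $M_0$ has width three, and every MAP problem has width one. For a further example, take the rule $\mathit{Frnds}(X,Y)\wedge\mathit{Parent}(Z,X)\Rightarrow\mathit{Knows}(Z,Y)$ of Sharma et al., with three distinct people. Its width is one, two or three when one, two or all three of these predicates are SUM.

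Other forms of inequality constraint can break the rule even for MAP, which is why we study blocks. Suppose that $X\ne Y$ and $Y\ne Z$ are required but $X\ne Z$ is not. Give weight 1 to $Q(X,Z)$ conjoined with a tautology in $Y$, and weight $\frac32-n$ to $Q(X,Z)$. The unique optimal $Q$ is then the identity relation.

### 3.2 Width Two implies Extreme Solution

**Definition 3.** (Extreme Assignment) An assignment is *extreme* with respect to $V$ if any two atoms of a MAX predicate that agree on their arguments outside $V$ have the same value.

**Theorem 1.** *If a block $V$ has width at most two, then some MMAP solution is extreme with respect to $V$. The classes outside $V$ are arbitrary, and hard formulas are allowed.*

The case $d=1$ is Theorem 1 of Sharma et al. Following them, we first ground all variables outside $V$. We then take an MMAP solution $q^*$ and fix the MAX predicates with empty scope at their values in $q^*$.

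#### 3.2.1 Problem Transformation (PT) 1

**Objective PT1:** Write the weight of a world as a product over permutations.

**Lemma 2.** *The classes of $V$ can be placed on distinct seats among $1,\dots,n$ so that, for each SUM scope, the seats not occupied by that scope form an interval (possibly empty).*

*Proof.* Order equivalent classes arbitrarily among themselves. By Dilworth's (1950) theorem, a partial order with no three pairwise incomparable elements splits into two chains. Call them $u_1\succeq u_2\succeq\cdots$ and $v_1\succeq v_2\succeq\cdots$. A SUM scope is closed upwards, so it meets each chain in an initial segment. Place $u_i$ on seat $i$ and $v_j$ on seat $n+1-j$. ∎

An *arrangement* $\pi$ is a bijection from seats to constants. It gives distinct constants to the classes of $V$, and so reads one ground atom of each predicate. Let $q[\pi]$ and $s[\pi]$ be the vectors of MAX and SUM values that it reads.

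If $f$ has $d_f$ variables, each of its groundings arises from $(n-d_f)!$ arrangements. Let $\phi_f\ge0$ be its potential and put $\Phi=\prod_f\phi_f^{1/(n-d_f)!}$. A *labeling* $\chi$ assigns a vector of MAX values to each arrangement, with no consistency requirement. Define
$$\widehat W(\chi)=\sum_s\prod_\pi\Phi\big(\chi(\pi),s[\pi]\big).$$
Then $W(q)=\widehat W(\chi_q)$, where $\chi_q(\pi)=q[\pi]$. Every constant labeling is $\chi_q$ for an extreme $q$.

#### 3.2.2 Problem Transformation 2

**Objective PT2:** Make an optimal labeling symmetric in two constants.

For constants $i\ne j$, let $\rho_{ij}(\pi)=\pi$ if $i$ sits to the left of $j$. Otherwise let $\rho_{ij}(\pi)$ be $\pi$ with $i$ and $j$ exchanged.

**Lemma 3.** *If $\chi$ maximizes $\widehat W$, so does $\chi\circ\rho_{ij}$.*

*Proof.* Call a SUM atom *neutral* if it contains neither $i$ nor $j$. Any other SUM atom determines the order of $i$ and $j$ in every arrangement that reads it. This is clear if it contains both. If it contains just one, then the other sits in the interval of Lemma 2, and the first sits on a known side of that interval.

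Split the arrangements into two halves by the order of $i$ and $j$. The halves share only neutral SUM atoms. Given values $s_0$ for the neutral atoms, let $G_{ij}(s_0)$ be the product of the factors of the half with $i$ on the left, summed over that half's remaining atoms. Define $G_{ji}(s_0)$ likewise. Then
$$\widehat W(\chi)=\sum_{s_0}G_{ij}(s_0)G_{ji}(s_0).$$

Exchanging $i$ and $j$ fixes the neutral atoms and swaps the halves. The labeling $\chi\circ\rho_{ij}$ is invariant under this exchange and agrees with $\chi$ on the first half. Therefore $\widehat W(\chi\circ\rho_{ij})=\sum_{s_0}G_{ij}(s_0)^2$, and similarly for $\rho_{ji}$. By Cauchy–Schwarz,
$$\widehat W(\chi)^2\le\widehat W(\chi\circ\rho_{ij})\,\widehat W(\chi\circ\rho_{ji}).$$
Both factors lie between 0 and $\widehat W(\chi)$, so both equal $\widehat W(\chi)$. ∎

#### 3.2.3 Proving Extreme

**Theorem 1 (*Proof*):** Apply $\rho_{12},\rho_{13},\dots,\rho_{1n},\rho_{23},\dots,\rho_{n-1,n}$ in this order to any arrangement. This sorts it into the arrangement $\pi_0$ that has constant $i$ on seat $i$. The composition $\rho$ of these maps is therefore constant. By Lemma 3, if $\chi$ is optimal then so is the constant labeling $\chi\circ\rho$.

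It follows that $\max\widehat W=W(q^*)$, so $\chi_{q^*}$ is optimal. Hence the extreme assignment that repeats $q^*[\pi_0]$ everywhere is an MMAP solution. ∎

Repeating $q^*[\pi_0]$ preserves extremeness with respect to other blocks. The theorem thus applies to several blocks simultaneously.

### 3.3 Width Three breaks Extreme Solution

**Theorem 2.** *Let $\mathcal E$ be a family of subsets of $V$ that, as SUM scopes, give width at least three.*

*(a) There is an MLN with SUM scopes $\mathcal E$ that has no extreme MMAP solution for any $n>d$.*

*(b) For each $n>d$, there is an MLN with SUM scopes $\mathcal E$ in which no MMAP solution is invariant under the exchange of any two constants.*

*In both parts the weights are fixed and finite, and every class is single occurrence.*

Let $x,y,z$ be pairwise incomparable. Each lies in some scope, since a class in no scope is comparable to every class. Put $D(v)=\{u:u\succeq v\}$, the intersection of the scopes containing $v$. Let $\mathbf X,\mathbf Y,\mathbf Z$ be the sets of classes equivalent under $\succeq$ to $x,y,z$, with sizes $k_1,k_2,k_3$. Put
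$$U=\big(D(x)\cup D(y)\cup D(z)\big)\setminus(\mathbf X\cup\mathbf Y\cup\mathbf Z).$$
By incomparability, $\mathbf X,\mathbf Y,\mathbf Z$ are disjoint and $D(x)\setminus U=\mathbf X$, and likewise for $y$ and $z$. The set $U$ consists of the classes strictly above one of $x,y,z$. Thus $v\in D(v)\subseteq U$ for all $v\in U$.

We build a counterexample on $\mathbf X,\mathbf Y,\mathbf Z$, then restore $U$, and finally restore $\mathcal E$.

#### 3.3.1 The Core Network

The core has $m=n-|U|>k_1+k_2+k_3$ constants. Let $L\ge2$ be a power of two. We use $\log_2L$ MAX predicates on $\mathbf X$ to give each $\mathbf X$-tuple a color $Q\in\{1,\dots,L\}$. The SUM predicates are $A(\mathbf X)$ and, for $1\le l\le L$, $B_l(\mathbf Y)$ and $C_l(\mathbf Z)$.

Put $\nu=(n)_d$, $\beta=\nu n^{c_1}$ and $\alpha=\nu n^{c_2}$. The formulas, for each $l$, are:

| Weight | Formulas |
|---|---|
| $-\alpha$ | $A$ (included once) |
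| $3\beta$ | $B_l$; $\quad C_l$ |
| $-2\beta$ | $A\wedge B_l$; $\quad A\wedge C_l$ |
| $-2\beta$ | $A\wedge B_l\wedge[Q\ne l]$; $\quad A\wedge C_l\wedge[Q=l]$ |
| $\nu$ | $B_l\wedge C_l$ |

The *support* of a tuple is its set of constants. Call a coloring *bad* if it is constant, or if $L\ge n^d$ and two tuples with different supports have the same color.

**Lemma 4.** *For suitable integers $c_1,c_2$ depending only on $d$ and $L$, the core excludes the bad colorings for all $n>d$.*

*Proof.* Group the worlds by the set $\mathcal A$ of true atoms of $A$:
$$W(q)=\sum_{\mathcal A}e^{-\alpha|\mathcal A|}H(\mathcal A,q).$$
Here $H$ is the sum, over the $B$ and $C$ atoms, of the weight from the last four rows. We have $1\le H(\mathcal A,q)\le H(\emptyset)$. Permuting the indices $l$ shows that the terms with $|\mathcal A|\le1$ do not depend on $q$. It also shows that $H(\{a,a'\},q)$ depends only on whether the two colors agree. Call its two values $H^=$ and $H^{\ne}$.

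*Equal supports.* The factor that a true atom $A(a)$ places on the $B$ and $C$ atoms depends only on the support and color of $a$. So if $a$ and $a'$ have the same support, Cauchy–Schwarz gives
$$H^{\ne}\le H^=. \tag{2}$$

*Different supports.* We claim that in this case
$$H^{\ne}\ge H^=+1. \tag{3}$$
Let $\mathcal Y_0$ be the set of $\mathbf Y$-tuples that meet both $a$ and $a'$. Let $\mathcal Y_1$ contain those disjoint from $a$ only, and $\mathcal Y_2$ those disjoint from $a'$ only. Define $\mathcal Z_0,\mathcal Z_1,\mathcal Z_2$ likewise. Apart from the last row of the table, the total weight on $B_l(b)$ is:

- $3\beta$ if $b\in\mathcal Y_0$;
- $\beta$ if $b$ is disjoint from exactly one of $a,a'$ and that tuple has color $l$;
- $-\beta$ or less otherwise.

The same holds for $C_l(c)$, with "a color other than $l$" in the second case.

Let $\omega$ make exactly the atoms of positive weight true, and let $w(\omega)$ be its contribution to $H$. The last row changes the effect of any one atom by at most $\nu n^d$. So, in any assignment, changing an atom to its value in $\omega$ raises the log weight by at least $\gamma=n^{c_1}-n^d$. There are at most $2Ln^d$ atoms. For large $c_1$ this gives
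$$w(\omega)\le H\le(1+e^{-\gamma})^{2Ln^d}w(\omega)\le2w(\omega).$$

The three middle rows contribute equally to $w(\omega)$ whether or not the colors agree. For the last row, let $\delta=1$ if the colors differ and $\delta=0$ otherwise. The number of indices $l$ with $B_l(b)\wedge C_l(c)$ true in $\omega$ is

| | $c\in\mathcal Z_0$ | $c\in\mathcal Z_1$ | $c\in\mathcal Z_2$ |
|---|---|---|---|
| $b\in\mathcal Y_0$ | $L$ | $L-1$ | $L-1$ |
| $b\in\mathcal Y_1$ | $1$ | $0$ | $\delta$ |
| $b\in\mathcal Y_2$ | $1$ | $\delta$ | $0$ |

and it is zero for all other tuples.

There is a disjoint pair $(b,c)\in\mathcal Y_1\times\mathcal Z_2$. To see this, let $j=|a\setminus a'|\ge1$. Take $\min(j,k_2)$ constants for $b$ from $a'\setminus a$, and $\min(j,k_3)$ constants for $c$ from $a\setminus a'$. If any more are needed, at most $k_2+k_3-j$ are, and $m-k_1-j$ constants lie outside $a\cup a'$. By symmetry, $\mathcal Y_2\times\mathcal Z_1$ also contains a disjoint pair. Hence $H^{\ne}\ge e^{2\nu}H^=/2\ge2H^=$, which proves (3).

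*Comparing colorings.* The terms with $|\mathcal A|\ge3$ total at most $2^{n^d}e^{-3\alpha}H(\emptyset)$. Since $\ln H(\emptyset)$ is polynomially bounded independently of $\alpha$, this is at most $e^{-2\alpha}/2$ for large $c_2$.

Let $q$ be bad. If $L\ge n^d$, let $q'$ give each support its own color. Otherwise let $q'$ give color 2 to one support and color 1 to all others. By (2) and (3), passing from $q$ to $q'$ decreases no $H(\{a,a'\},\cdot)$ and increases at least one by at least 1. Thus $W(q')-W(q)\ge e^{-2\alpha}/2$. ∎

#### 3.3.2 Problem Transformation 3

**Objective PT3:** Restore the classes in $U$.

Give $A,B_l,C_l$ the scopes $D(x),D(y),D(z)$, and give the MAX predicates the scope $U\cup\mathbf X$. For each $U$-tuple $u$, an assignment $q$ then induces a coloring $q_u$ of the core on the constants outside $u$.

**Lemma 5.\*** *There is a generalized MLN on these predicates, with further SUM predicates of scopes $D(v)$ for $v\in U$, that excludes every $q$ for which some $q_u$ is bad. Its weights are polynomial multiples of $\nu$.*

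#### 3.3.3 Problem Transformation 4

**Objective PT4:** Replace intersections of scopes by the given scopes.

**Lemma 6.\*** *Suppose that every SUM scope of a generalized MLN is an intersection of members of $\mathcal E$, and that its weights are polynomial multiples of $\nu$. Then some generalized MLN with SUM scopes in $\mathcal E$ has the same objective $W$ for all $n>d$.*

**Theorem 2 (*Proof*):** Apply Lemmas 4, 5, 6 and 1. Formulas of weight zero add any unused scope of $\mathcal E$ and put every class in a MAX predicate.

For (a), take $L=2$. No $q_u$ is constant in an MMAP solution.

For (b), take $L\ge n^d$. Given constants $i\ne j$, choose $u$ avoiding both, and an $\mathbf X$-tuple $a$ that contains $i$ and avoids $j$ and $u$. Exchanging $i$ and $j$ fixes $u$ and changes the support of $a$. In an MMAP solution it therefore changes the color. ∎

### 3.4 Width Three expresses Three-Variable Logic

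A solution that is not extreme could still be simple, as the bisection in $M_0$ is. The next theorem shows that it need not be.

**Theorem 3.** *Let $\Psi$ be a first-order sentence with three variables, equality, and predicates of arity at most two. There is an MLN with fixed finite weights such that:*

1. *every class is single occurrence, three classes $X,Y,Z$ form a block, and the others are unconstrained and occur only in MAX predicates;*
2. *every SUM predicate has arity at most one;*
3. *for each $n\ge4$ at which $\Psi$ has a model, designated MAX predicates form such a model in every MMAP solution.*

For example, one fixed network has a linear order as its solution at every $n\ge4$.

Call a triple $(a,b,c)$ of distinct constants a *cell*. An *$X$-line* is the set of cells with given $b$ and $c$, and $Y$-lines and $Z$-lines are defined similarly. A *cell function* $g$ is a fixed function of the MAX values read at a cell.

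**Definition 4.** (Realizable) A function $F$ of $n$ and $q$ is *realizable* if, for each $\varepsilon>0$, there are a generalized MLN on $\{X,Y,Z\}$ with SUM predicates of arity at most one, numbers $\kappa_n$, and a polynomial $P$, such that
$$\big|W(q)-\kappa_n-e^{P(n)}F(q)\big|\le\varepsilon e^{P(n)}\qquad\text{for all }n\ge3\text{ and all }q.$$

**Lemma 7.** *For every cell function $g$, the following are realizable:*

*(i) the sum of $g$ over all cells;*

*(ii) $-\sum_\ell\sum_{t\ne t'\in\ell}g(t)g(t')$, where $\ell$ ranges over the lines of one direction and $(t,t')$ over ordered pairs;*

*(iii) the sum of two realizable functions.*

*Proof.* Choose $K>\max|g|$ and put $p=g/K$. A *marker* is a unary SUM predicate with a unit formula of weight $\ln\eta$, where $\eta=e^{-n^c}$.

(i) Use one marker on each class. Give each cell whose three markers are true the factor $1+p$, using one formula for each vector of MAX values. Marker assignments that mark no cell contribute independently of $q$. Those that mark a cell with exactly three true atoms contribute $\eta^3\sum_t(1+p(t))$. The rest contribute at most $\eta^4\,2^{3n+n^3}$. Take $e^{P(n)}=\eta^3/K$ and $c$ large.

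(ii) By symmetry, consider $X$-lines. Start from $M_0$ with $\theta=e^{n^{c'}}$, and replace its predicate $Q$ by a new SUM predicate $T(X)$. Add markers on $Y$ and $Z$. Give each cell $(a,b,c)$ with $b$ and $c$ marked the factor $1+p$ if $T(a)$ is true, and $1-p$ otherwise.

Again, marker assignments that mark no cell contribute independently of $q$. Suppose that the only true markers are at $b$ and $c$, with $b\ne c$. The contribution is $\eta^22^n\,\mathbb E[W_{M_0}(T)]$, where the atoms $T(a)$ are independently true with probability $(1+p_a)/2$. Here $p_a=p(a,b,c)$ for $a\notin\{b,c\}$, and $p_b=p_c=0$. If $N$ counts the true atoms of $T$, then
$$\mathbb E[N(n-N)]=\sum_{a\ne a'}\frac{(1+p_a)(1-p_{a'})}4=\frac{n(n-1)}4-\frac14\sum_{a\ne a'}p_ap_{a'}.$$
Substitute this in (1) and sum over $(b,c)$. We obtain the required function with scale $e^{P(n)}=\eta^22^n\theta/(4K^2)$.

Relative to this scale, the term $r$ in (1) gives an error of at most $4K^2n^24^n/\theta$. This is below $\varepsilon/2$ for large $c'$. Assignments with three or more true markers contribute at most $\eta^3e^{h(n)}$, for a polynomial $h$ independent of $\eta$. Their relative error is below $\varepsilon/2$ for large $c$.

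(iii) Take networks $M_1,M_2$ for the two functions, with error $\varepsilon/2$, scales $e^{P_1},e^{P_2}$, and disjoint SUM predicates. Their numbers $N_1,N_2$ of SUM atoms are linear in $n$. Add a nullary SUM predicate $S$. Let the formulas of $M_1$ act only when $S$ is true, and those of $M_2$ only when it is false. Give $S$ the weight $-P_1-N_2\ln2$, and $\neg S$ the weight $-P_2-N_1\ln2$. The new objective is $e^{-P_1}W_{M_1}+e^{-P_2}W_{M_2}$. ∎

A *cell constraint* requires a Boolean combination of MAX atoms to hold at every cell. A *line constraint* requires $\sum_{t\in\ell}g(t)=k$ on every line $\ell$ of one direction, for an integer-valued cell function $g$ and a fixed integer $k$.

**Lemma 8.** *For any finite set of cell and line constraints, some generalized MLN with SUM predicates of arity at most one excludes all violating assignments, at every $n\ge3$ for which the constraints are satisfiable.*

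*Proof.* Let $-F$ be the number of violations of cell constraints plus the sum of $(\sum_{t\in\ell}g(t)-k)^2$ over all line constraints and their lines. Expanding the squares shows, by Lemma 7, that $F$ is realizable. We have $F=0$ on satisfying assignments and $F\le-1$ on all others. Take $\varepsilon=1/3$. ∎

Single occurrence still prevents a relation from being read on both $(X,Y)$ and $(X,Z)$. Line constraints remove this restriction, because a line omits exactly the constants that define it.

**Lemma 9.** *Let $n\ge4$, and let $R(X,Y)$ and $R'(X,Z)$ be MAX predicates. There are constraints, using auxiliary MAX predicates, that can be satisfied exactly when $R(a,b)=R'(a,b)$ for all $a\ne b$. The same holds for unary $R(Y)$ and $R'(Z)$, and with the classes permuted.*

*Proof.* Let $\sigma(X,Y)$ and $\tau(X,Z)$ take values in $\{-1,0,1\}$, each being the difference of two MAX predicates. Require, for all $a\ne b$,
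$$\sigma(a,b)+\sum_{c\notin\{a,b\}}\tau(a,c)=0,\qquad \tau(a,b)+\sum_{c\notin\{a,b\}}\sigma(a,c)=0. \tag{4}$$
To express the first condition, add a predicate $O(X,Y,Z)$ with sum 1 on each $Z$-line, and require $\tau+\sigma O$ to have sum 0 on each $Z$-line. The second is expressed in the same way on $Y$-lines.

Fix $a$, and let $s$ and $t$ be the sums of the rows $\sigma(a,\cdot)$ and $\tau(a,\cdot)$. By (4), $\tau(a,b)-\sigma(a,b)=t=-s$ for every $b\ne a$. Summing over $b$ gives $2t=(n-1)t$, so $t=0$. Thus (4) holds exactly when $\sigma=\tau$ and all row sums vanish.

Take three such pairs $(\sigma_i,\tau_i)$ and add the cell constraints
$$R\Leftrightarrow\bigvee_i[\sigma_i=1],\qquad R'\Leftrightarrow\bigvee_i[\tau_i=1].$$
These force $R=R'$. Conversely, each row of any $R$ is a union of three sets of size at most $\lfloor(n-1)/2\rfloor$. Each such set is the set of 1-entries of a row with sum zero. In the unary case, $R$ and $R'$ simply ignore $X$. ∎

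**Theorem 3 (*Proof*):** Treat a unary predicate as the diagonal of a binary one, and write $\forall$ as $\neg\exists\neg$. We use the standard Scott normal form. Repeatedly replace an innermost subformula $\exists w\,\varphi$ by a new atom $R(u,v)$, where $u,v$ are the other two variables, and add
$$\forall u\forall v\forall w\,(\varphi\Rightarrow R(u,v)),\qquad\forall u\forall v\exists w\,(R(u,v)\Rightarrow\varphi).$$
Assert the final quantifier-free formula universally. After renaming, we have a conjunction of sentences $\forall X\forall Y\forall Z\,\psi$ and $\forall Y\forall Z\exists X\,\psi$, with $\psi$ quantifier-free. Its models restrict to exactly the models of $\Psi$.

Next, make all quantifiers range over distinct constants. In a universal sentence, conjoin all 27 substitutions of $X,Y,Z$ into $\psi$. Replace a sentence of the second kind by two such sentences, with the bodies
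$$\bigvee_{w\in\{X,Y,Z\}}\psi(w,Y,Z)\qquad\text{and}\qquad\bigvee_{w\in\{X,Y,Z\}}\psi(w,Y,Y).$$
Equality atoms now have fixed truth values.

For every $R$ and all $u,v\in\{X,Y,Z\}$, introduce a MAX predicate $R_{uv}$ to replace the atom $R(u,v)$. It is unary if $u=v$. Every class is now single occurrence. Use Lemma 9 to equate the three unary copies, and to equate the six binary copies along the path $XY,XZ,YZ,YX,ZX,ZY$.

The universal sentences are cell constraints. For each remaining sentence, add a predicate $O$ with sum 1 on every $X$-line, and the cell constraint $O\Rightarrow\psi$. The resulting constraints are satisfiable exactly when $\Psi$ has a model of size $n$. In any satisfying assignment, the predicates $R_{XY}$ and $R_{XX}$ form such a model. Lemmas 8 and 1 finish the proof. ∎

## 4 ALGORITHMIC FRAMEWORK

Whether the width is at most two can be decided from the formulas by examining all triples of classes. If it is, Theorem 1 removes the block's arguments from the search over MAX atoms. In the following case the block can also be removed from the summation.

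**Corollary 1.** (Domain Reduction) *Suppose that all SUM predicates have the same scope, of size $k$. Form $M^r$ by dropping the constraints on $V$, reducing its domain to one constant, and multiplying each $w_f$ by $(n)_{d_f}/(n)_k$, where $d_f$ counts the variables of $f$ in $V$. Then the extreme extension of an MMAP solution of $M^r$ is an MMAP solution of $M$.*

*Proof.* The width is one, so Theorem 1 applies. Let $q$ be the extreme extension of $q^r$. The SUM atoms split into $(n)_k$ identical, independent groups. A formula containing a SUM predicate has $(n)_{d_f}/(n)_k$ substitutions for its block variables in each group. The weight of any other formula is constant and can be divided evenly among the groups. Hence $W_M(q)=W_{M^r}(q^r)^{(n)_k}$. ∎

For $d=1$, the values $k=1$ and $k=0$ give the two cases of the SOM-R rule of Sharma et al.

**Corollary 2.** *Consider fixed MLNs with properties 1 and 2 of Theorem 3.*

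*(a) If SUM predicates occur on at most two classes, an MMAP solution can be found with polynomially many arithmetic operations in $n$.*

*(b) Unless $\mathrm E=\mathrm{NE}$, there is such an MLN for which no algorithm finds an MMAP solution in time polynomial in $n$.*

*Proof.* (a) Apply Theorem 1 to every block. This leaves a constant number of candidates. For each candidate, the weight of a world depends only on its nullary atoms and on how many constants have each vector of unary SUM values. Sum over these counts with multinomial coefficients.

(b) We use the spectrum argument of Jaeger and Van den Broeck (2012). If $\mathrm E\ne\mathrm{NE}$, some unary language lies in $\mathrm{NP}\setminus\mathrm P$ (Book 1974). By polynomial padding, we may assume that it is accepted in nondeterministic linear time. The lengths of the words in such a language are the sizes of the finite models of a three-variable sentence $\Psi$ with predicates of arity at most two (Kopczyński and Tan 2015). Apply Theorem 3 to $\Psi$. Finding an MMAP solution and testing whether it gives a model of $\Psi$ would decide the language. ∎

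In (b), every extreme assignment can still be evaluated by the counting in (a). The difficulty comes from the loss of extreme solutions.

## 5 CONCLUSION

Requiring distinct constants preserves the single occurrence rule for MMAP exactly when the latent predicates leave no three variables pairwise incomparable. At width three, latent predicates of arity at most one already give single occurrence networks the power of three-variable logic.

Two questions remain open. Theorem 3 is proved for unary latent predicates, and we do not know whether it extends to every pattern of width three. Also, our networks beat the best extreme assignment by small margins, so extreme assignments might still be asymptotically optimal in value for each fixed network.

## Supplementary Material

**Proof of Lemma 1.** Replace each hard formula $f$ by $\neg f$ with weight $-n^{c'}$. Worlds that satisfy the hard formulas keep their weights. The other worlds add at most $e^{h(n)-n^{c'}}$ to any $W(q)$, for a polynomial $h$ independent of $c'$. For large $c'$ this is less than $e^{-n^c}$ for all $n\ge2$, so no bad assignment becomes optimal.

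Now split each weight into monomials. Realize a monomial $wn^j$ by a copy of the formula with weight $w$ and $j$ extra variables. Each extra variable has a domain of size $n$ and appears in a conjoined tautology over a new unary MAX predicate. This repeats each grounding $n^j$ times. ∎

**Proof of Lemma 5.** If $U$ is empty, use the core itself. Otherwise let $t=|U|$. Replace each core formula $f$ of positive weight $w$ by $\neg f$ with weight $-w$. All factors are now at most 1, and the objective has changed only by a factor independent of $q$.

For each $v\in U$, add a SUM predicate $G_v$ of scope $D(v)$, with a unit formula of weight $\ln\eta=-\nu n^{c_3}$. Conjoin $\bigwedge_{v\in U}G_v$ to every core formula. Divide $W$ by the number of assignments to the $A,B,C$ atoms, so that the sum over these atoms becomes an average.

Call a $U$-tuple *active* if it satisfies every $G_v$. There are three kinds of assignment to the $G$ atoms.

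- Those with no active tuple contribute independently of $q$.
- Those with an active tuple $u$ and exactly $t$ true atoms have no other active tuple, since $v\in D(v)$. There is one such assignment for each $u$. It contributes $\eta^t\overline W(q_u)$, where $\overline W$ is the core objective multiplied by $e^{-h(n)}$ for a polynomial $h$ independent of $\eta$.
- The rest have more than $t$ true atoms and contribute at most $\eta^{t+1}2^{tn^d}$ in total.

The normalized objective is therefore
$$\kappa+\eta^t\Big(\sum_u\overline W(q_u)+r(q)\Big),\qquad0\le r(q)\le\eta\,2^{tn^d}.$$
The colorings $q_u$ use disjoint sets of MAX atoms. By Lemma 4, replacing a bad $q_u$ by an optimal one increases the sum by at least $e^{-n^c}$, with $c$ independent of $c_3$. Choose $c_3$ so that $r\le e^{-n^c}/2$. ∎

**Proof of Lemma 6.** Let $P$ be a SUM predicate of scope $D=E_1\cap\dots\cap E_r$, with $E_i\in\mathcal E$. Introduce SUM predicates $P_i$ of scope $E_i$ and hard formulas $P_i\Leftrightarrow P_j$. In a satisfying assignment, the $P_i$ have a common value at each $d$-tuple of distinct constants. Changing one coordinate outside $D$ preserves this value, because some $E_i$ omits that coordinate.

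Any two tuples that agree on $D$ are joined by such changes. Set the coordinates to their targets one at a time. If a target is held by another coordinate, first move that coordinate to an unused constant, which exists because $n>d$. The satisfying assignments to the $P_i$ thus correspond bijectively to the assignments to $P$.

Do this for every SUM predicate $P$, and replace $P$ by $P_1$ in all formulas. If this raises the number of variables of a formula from $j$ to $j'$, each of its old groundings is repeated $(n-j)_{j'-j}$ times. Divide its weight by this number. The weight remains a polynomial, since $(n-j)_{j'-j}$ divides $\nu=(n)_d$. ∎
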